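# Exact Minimax Risk for the Smooth Components of Partially Linear Additive Models under Ultra-High Dimension

Claude

*Autonomous unpublished manuscript*

We determine how much an unknown sparse linear term costs when a smooth component of a partially linear additive model is estimated. Suppose there are $n$ observations, $p$ linear covariates and $s$ nonzero coefficients, and that the design distribution is known. Then the cost is a multiplication of the noise variance by $\binom ps^{2/(n-s)}$. This gives the minimax rate for every $p$ and every $s\le(1-\nu)n$. It also gives the exact Pinsker constant when $s=o(n)$ and the linear covariates are independent of the others. For $s=o(n)$, the smooth components remain estimable until $s\log(p/s)$ reaches $\frac12n\log n$, long after the linear part has ceased to be estimable. The upper bounds need no moment or eigenvalue condition on the linear covariates. They use the logarithmic Sobolev inequality to turn sequential density forecasts into score functions.

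*AMS 2000 subject classifications:* Primary 62C20, 62G08; secondary 62J05, 62B10.
*Keywords:* Fisher information; minimax risk; partially linear additive model; Pinsker constant; ultra-high dimension.

## 1. Introduction

We observe $n$ independent copies of $(Y,X,Z,U)$, where

$$Y=\mu_0+X^T\beta_0+f_0(Z)+g_0(U)+\varepsilon. \tag{1.1}$$

Here $Z,U\in[0,1]$, the noise has variance $\sigma^2$, and $\beta_0$ lies in the set $B[s,p]$ of vectors in $\mathbb R^p$ with at most $s$ nonzero entries. The sizes of $\mu_0$ and $\beta_0$ are unrestricted. Throughout, $1\le s\le\min\{p,(1-\nu)n\}$ for a fixed $\nu\in(0,1)$.

Let $(\varphi_k)_{k\ge1}$ be a uniformly bounded orthonormal system of continuous functions on $[0,1]$ with $\int\varphi_k=0$. The function $f_0$ belongs to the Sobolev ellipsoid

$$\mathcal F=\Big\{\sum_k\theta_k\varphi_k:\ \sum_kw_k^2\theta_k^2\le L^2\Big\},\qquad w_k>0,\quad w_k/(\pi k)^\alpha\to1,\quad\alpha>1/2,$$

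and $g_0$ belongs to a class $\mathcal G$ of the same kind with smoothness $\gamma>1/2$. The trigonometric system gives the centered periodic Sobolev balls. The cosine system with $w_k=\pi k$ gives $\{f:\int f=0,\ \int f'^2\le L^2\}$.

Yu, Levine and Cheng (2016) asked for the minimax risk $R_f$ of $f_0$ alone, and in particular how it depends on $s$ and $p$. They proposed the rate $\max\{n^{-2\alpha/(2\alpha+1)},\ s\log(p/s)/n\}$ and gave a nearly matching upper bound for penalized least squares. As in their definition of the risk, we fix the law of the covariates, so that estimators may depend on it.

We show that the answer is governed by the effective variance

$$\tau^2=\sigma^2\binom ps^{2/(n-s)}. \tag{1.2}$$

First, for every law of the covariates that satisfies an overlap condition,

$$R_f\lesssim\min\{1,\tau^2/n\}^{2\alpha/(2\alpha+1)}. \tag{1.3}$$

Second, suppose that $X$ is independent of $(Z,U)$, that $Z$ and $U$ are uniform but possibly dependent, and that $s/n\to0$ and $\tau^2/n\to0$. Then

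$$R_f\le(1+o(1))\,P_{\alpha,L}\Big(\frac{\tau^2}n\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad P_{\alpha,L}=\{(2\alpha+1)L^2\}^{\frac1{2\alpha+1}}\Big\{\frac{\alpha}{\pi(\alpha+1)}\Big\}^{\frac{2\alpha}{2\alpha+1}}, \tag{1.4}$$

where $P_{\alpha,L}$ is the constant of Pinsker (1980). Third, under Gaussian noise, both inequalities can be reversed for every standardized Gaussian $X$ that has bounded spectrum and is independent of $(Z,U)$. The same statements hold for $g_0$.

For these designs and $s=o(n)$, the results give four regimes.

| $s\log(p/s)$ | Minimax risk of $f_0$ |
|---|---|
| $o(n)$ | the same as with $\beta_0$ and $g_0$ known, constant included |
| $\sim cn$ | larger by the factor $e^{4\alpha c/(2\alpha+1)}$ |
| $\sim cn\log n$, $c<1/2$ | $n^{-(1-2c)\,2\alpha/(2\alpha+1)+o(1)}$ |
| $\sim cn\log n$, $c>1/2$ | bounded away from zero |

Linear sparsity is covered too. If $s=\lfloor dn\rfloor$ and $p=\lfloor n^b\rfloor$ with $b>1$, consistent estimation is possible exactly when $d<1/(2b-1)$, and then

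$$R_f\asymp n^{-\frac{2\alpha}{2\alpha+1}\cdot\frac{1-(2b-1)d}{1-d}}.$$

The first row of the table contains the whole range studied by Yu, Levine and Cheng, and no switch to the sparse rate occurs in it. For example, take $\alpha=\gamma=1$, the cosine system and independent covariates, so that their parameter space equals ours. With $s=\sqrt n$ and $p=n^2$, the risk is of order $n^{-2/3}$, whereas their lower bound is $n^{-1/2}\log n$. Their inequalities (2.3) and (2.4) therefore do not hold as stated. This does not affect their upper bounds.

Earlier oracle results for a smooth component work where the nuisance can be estimated consistently. Horowitz et al. (2006) and van de Geer and Muro (2015) treat a fixed number of components. Gregory et al. (2016) obtain Pinsker's constant in sparse additive models with unknown design, assuming sparsity below $\sqrt n$ and approximately sparse projections. Guo and Zhang (2019) show that, when the conditional law of $Z$ is known, any consistent nuisance estimator suffices for local inference. For a scalar treatment effect, the value of a known assignment law is shown by Robins and Ritov (1997) for bounded outcomes, and by Wager et al. (2016) for regression adjustment.

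Once $s\log(p/s)\gtrsim n$, the linear part has no consistent estimator. Verzelen (2012) showed that its prediction risk under Gaussian design grows like $(p/s)^{Cs/n}$, with different unspecified values of $C$ in the upper and lower bounds. In our problem that constant enters the exponent of the rate. Guo et al. (2024) found the exact risk of $\beta_0$ when $s\log(p/s)=o(n)$. The closest antecedent of (1.2) is the threshold of Reeves et al. (2019) for recovering a binary vector with $s\le p^{1/2-c}$. As in their work, (1.2) is a capacity equation, namely $\frac{n-s}2\log(\tau^2/\sigma^2)=\log\binom ps$.

For the lower bound, we show that a sparse signal just too weak to be decoded has, together with the noise, the Fisher information of Gaussian noise of variance $\tau^2$. For the upper bound, we make no attempt to estimate $\beta_0$. We forecast each response from the earlier ones and convert the forecast density into a score function. The logarithmic Sobolev inequality guarantees that the resulting estimating equation is at least as informative as least squares with noise variance $\tau^2$.

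The estimators average over all supports and are not computationally efficient. We do not treat unknown designs, nor the exact constant when $X$ and $Z$ are dependent.

**Notations.** The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the Lebesgue $L^2$ norm. For a sequence $c_1,\dots,c_n$ we put $\bar c=n^{-1}\sum_ic_i$. Unless stated otherwise, constants $c,C$ depend only on $\mathcal F,\mathcal G,\sigma,\nu$ and the constants $\Lambda,K_\varepsilon$ introduced below. We write $r_n=(\tau^2/n)^{\alpha/(2\alpha+1)}$.

## 2. Main Results

For a given law of $(X,Z,U,\varepsilon)$, let

$$R_f=\inf_{\hat f}\ \sup_{\mu_0\in\mathbb R,\ \beta_0\in B[s,p],\ f_0\in\mathcal F,\ g_0\in\mathcal G}\mathbb E\|\hat f-f_0\|^2.$$

The results for $g_0$ follow by exchanging $(Z,\mathcal F)$ and $(U,\mathcal G)$. Dividing $Y$ by $\sigma$, we take $\sigma=1$ from now on.

### 2.1. Minimax Lower Bounds

In this section $X\sim N(0,\Sigma)$, $\varepsilon\sim N(0,1)$ and $(Z,U)$ are mutually independent, and $Z$ is uniform. The matrix $\Sigma$ has unit diagonal and largest eigenvalue at most $\Lambda$.

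Let $\mathbf X$ be the design matrix. Given a prior on $\beta$, put $V_i=X_i^T\beta+\varepsilon_i$, and let $\mathsf p(\cdot\mid\mathbf X)$ be the conditional density of $V\in\mathbb R^n$ with $\beta$ integrated out. Define

$$I=\mathbb E\,|\nabla\log\mathsf p(V\mid\mathbf X)|^2.$$

This is the Fisher information for each coefficient of $f_0$. For $\beta=0$ it equals $n$.

**Lemma 2.1.** *There is a compactly supported prior on $B[s,p]$ with $I\le Cn/\min(\tau^2,n)$. If $s/n\to0$ and $\tau^2\le n$, there is one with $I\le(1+o(1))\,n/\tau^2$.*

**Theorem 2.2.** *We have $R_f\ge c\min\{1,r_n^2\}$. If $s/n\to0$ and $\tau^2/n\to0$, then*

$$R_f\ge(1-o(1))\,P_{\alpha,L}\,r_n^2 .$$

The prior is a sparse superposition code (Joseph and Barron, 2012) with continuously distributed amplitudes. The entropy of the amplitudes produces the $n-s$ in (1.2). We bound $I$ one observation at a time, so we do not need $V$ to be close to Gaussian in total variation. This is why no condition such as $s\ll\sqrt p$ appears.

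### 2.2. Optimal Estimators

**Assumption A.1.** *Given $X$, the error $\varepsilon$ is independent of $(Z,U)$. Moreover $\mathbb E\varepsilon^2\le1$ and $\mathbb E\exp(\varepsilon^2/K_\varepsilon^2)\le2$.*

**Assumption A.2.** *Given $(X,U)$, the variable $Z$ has a known density $\varrho(z\mid X,U)$, and $\mathbb E\int_0^1dz/\varrho(z\mid X,U)\le\Lambda$.*

For the exact constant we use a stronger condition.

**Assumption A.3.** *$X$ is independent of $(Z,U)$. The pair $(Z,U)$ has a known density $\varrho(z,u)\in[1/\Lambda,\Lambda]$ with uniform marginals.*

**Remark.** Assumption A.1 does not require $\varepsilon$ to be centered or independent of $X$. It therefore allows heteroscedasticity in $X$ and approximate sparsity. Assumption A.2 allows dependent designs. Suppose that $(Z,U)$ has a density bounded above and below, and that $X\mid(Z,U)\sim N(m(Z,U),\Sigma)$. By Jensen's inequality, the expectation in A.2 is at most $C\exp\{\sup|\Sigma^{-1/2}(m(z,u)-m(z',u))|^2\}$. Under A.3 the law of $X$ is arbitrary and need not be known.

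The following lemma is the basis of the estimators.

**Lemma 2.3.** *For $\eta\in(0,1)$ there are constants $c_\eta\in(0,1)$ and $C_\eta$ with the following property. For every continuous probability density $q$ on $\mathbb R$ there is $\psi\in C^1(\mathbb R)$, depending measurably on $q$, such that $|\psi|\le C_\eta$ and*

$$\psi'-\tfrac12\psi^2=1-\eta+\log\{\sqrt{2\pi}\,(q+c_\eta)\}\quad\text{everywhere.} \tag{2.1}$$

To see its use, suppose that $q$ has average logarithmic loss at most $\frac12\log(2\pi e)$ on some residuals. By (2.1), the average of $2\psi'-\psi^2$ is then at least $1-2\eta$. Hence the sandwich variance $\overline{\psi^2}/(\overline{\psi'})^2$ is at most $1/(1-2\eta)$. The residuals need not be drawn from $q$, and $q$ may change from one residual to the next.

The expression $2\psi'-\psi^2$ is familiar from Huber (1964). The proof uses the classical link between logarithmic Sobolev inequalities and lower bounds for Schrödinger operators (Federbush, 1969; Gross, 1975).

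**Construction of the scores.** Put $B=1+2\sup_{\mathcal F}\|f\|_\infty+2\sup_{\mathcal G}\|g\|_\infty$. The inputs are a vector $y\in\mathbb R^n$, a scale $t\in[1,n]$, numbers $\eta\in(0,1)$ and $\ell\ge16B^2$, and a density $\kappa$ whose logarithm is $A$-Lipschitz, with $A\ge1$.

*Step 1: localize.* Let $D_i=y_i+\ell t\,\xi_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. For $S\subset\{1,\dots,p\}$, let $E_S\subset\mathbb R^n$ be spanned by the constant vector and the columns of $\mathbf X$ in $S$. Draw a size uniformly from $\{1,\dots,\min(n,p)\}$, and then a set $S$ of that size uniformly. Finally draw a point uniformly from the ball in $E_S$ of radius $2\ell t\sqrt n$ about the projection of $D$. Let $\Pi$ be the law of this point.

*Step 2: forecast.* Set

$$q_i(v)=\frac{\int\kappa(v-m_i)\prod_{j<i}\kappa(y_j-m_j)\,d\Pi(m)}{\int\prod_{j<i}\kappa(y_j-m_j)\,d\Pi(m)}.$$

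Let $\psi$ be given by Lemma 2.3 for the density $tq_i(t\,\cdot)$, and put $\Psi_i(v)=t\psi(v/t)$.

*Step 3: cut off.* Let $I_i=\{v:|v-D_i|\le\ell t-2B\}$. Put $\psi_i=0$ outside $I_i$ and $\psi_i=\Psi_i-l_i$ on $I_i$. Here $l_i$ equals $\Psi_i$ at both endpoints of $I_i$, vanishes at distance at least $\sqrt\ell\,t$ from them, and is linear in between. Thus $\psi_i$ is Lipschitz, and $\psi_i'$ denotes its right derivative.

Step 1 handles the unboundedness of $\beta_0$ by adding external noise, as in data fission (Leiner et al., 2025). Step 2 is the mixture forecaster of Barron (1987). Step 3 discards the observations for which $D_i$ carries information about $Z_i$. Since the loss is convex, the external noise can be averaged out of the final estimators without increasing their risk.

**The rate-optimal estimator.** Take $y=Y$, $\eta=1/2$, $\ell=16B^2$ and $\kappa(v)=e^{-|v|}/2$. Choose the smallest $t\in\{1,2,4,\dots\}\cap[1,n]$ for which $n^{-1}\sum_i\psi_i'(Y_i)\ge C_*$, where $C_*$ is a large constant depending only on $B$. With $\varrho_i=\varrho(Z_i\mid X_i,U_i)$, let

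$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \sum_{i=1}^n\frac1{\varrho_i}\int_0^{Y_i-f(Z_i)}\psi_i(v)\,dv. \tag{2.2}$$

If no $t$ qualifies, put $\hat f=0$. A measurable minimizer exists because $\mathcal F$ is compact in the supremum norm. This estimator does not use $s$.

**Theorem 2.4.** *Under Assumptions A.1 and A.2, uniformly over the parameters,*

$$\mathbb E\|\hat f-f_0\|^2\le C\min\{1,r_n^2\}.$$

*Under A.1 and A.3, also $\mathbb E\|\hat f-f_0\|^m\le C_mr_n^m$ for every $m\ge2$.*

**The efficient estimator.** Assume A.3. Write $\hat f=\sum\hat\theta_k\varphi_k$, and let $\hat g$ be the analogous estimator of $g_0$. Fix finite $\delta$-nets of $\mathcal F$ and $\mathcal G$ in the supremum norm, and let $\tilde f,\tilde g$ be the net points nearest to $\hat f,\hat g$.

Construct new scores from $y_i=Y_i-\tilde f(Z_i)-\tilde g(U_i)$ with $t=\tau$. For $\kappa$ use Huber's density, proportional to $\exp\{-\int_0^{|v|}\min(u,A)\,du\}$. Take $A$ so large that $\log\kappa(v)\ge-v^2/2-\log\sqrt{2\pi}-\eta$ for all $v$. Define

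$$m_k(u)=\int\varphi_k(z)\varrho(z,u)\,dz,\qquad\zeta_k(z,u)=\varphi_k(z)-\frac{m_k(u)}{\varrho(z,u)}.$$

With $R_i=Y_i-\hat f(Z_i)-\tilde g(U_i)$, put

$$\hat a=\frac1n\sum_i\psi_i'(R_i),\qquad\tilde\theta_k=\hat\theta_k+\frac1{n\hat a}\sum_i\zeta_k(Z_i,U_i)\psi_i(R_i). \tag{2.3}$$

Let $\lambda_k$ be Pinsker's weights at noise level $\tau^2/n$; see (R5) in Section A.3. The estimator $f^*$ is the $L^2$ projection of $\sum\lambda_k\tilde\theta_k\varphi_k$ onto $\mathcal F$. If $\hat a\le0$, put $f^*=0$.

**Theorem 2.5.** *Suppose that Assumptions A.1 and A.3 hold, $s/n\to0$ and $\tau^2/n\to0$. For every $\eta_0>0$, the constants $\eta,\delta,\ell$ can be chosen so that, uniformly over the parameters and the law of $X$,*

$$\mathbb E\|f^*-f_0\|^2\le(1+\eta_0+o(1))\,P_{\alpha,L}\,r_n^2 .$$

*In particular, if the conditions of Section 2.1 also hold, then $R_f=(1+o(1))P_{\alpha,L}r_n^2$.*

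Both stages use the whole sample. Setting aside a fixed fraction of it would change the exponent in (1.2), and hence the rate. Rounding the first stage to a finite net is what makes the reuse possible.

# APPENDIX

Sections A.1 and A.2 contain the proofs for Sections 2.1 and 2.2. The published results (R1)–(R6) that they use are stated in Section A.3.

## A.1. Proofs for Section 2.1

### A.1.1. Proof of Lemma 2.1

We first show that two posterior draws are nearly orthogonal.

**Lemma A.1.** *Let $0<\eta\le\min(1/100,\nu/8)$. There are constants $C_3=C_3(\nu)$, $C_4=C_4(\eta,\nu,\Lambda)$ and $n_0=n_0(\eta,\nu)$ with the following property. Suppose that $n\ge n_0$, $\eta\le r\le n$ and*

$$\log(1+r)\le\log\tau^2-\Delta,\qquad\Delta=C_3\sqrt\eta+C_4s/n. \tag{A.1}$$

*Then there is a compactly supported prior on $B[s,p]$ under which $(1-\eta)r\le\beta^T\Sigma\beta\le(1+\eta)^3r$. Two independent draws $\beta,\beta'$ from its posterior given $(X_i,V_i)_{i<n}$ satisfy*

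$$\mathbb P\big(|\beta^T\Sigma\beta'|>2\sqrt\eta\,r\big)\le n^{-10}.$$

***Proof.*** By (R2), there is a set $\mathcal A$ of at least $c'p$ coordinates, with $c'=c'(\eta,\Lambda)$, such that the eigenvalues of $\Sigma_{\mathcal A\mathcal A}$ lie in $[1-\eta,1+\eta]$. Recall that $\binom ps\le(ep/s)^s$. If $c'p<2s$, then (A.1) cannot hold once $C_4$ is large. Otherwise choose $s$ disjoint blocks in $\mathcal A$ of size $J=\lfloor c'p/s\rfloor$. Then

$$s\log J\ge(n-s)\log\tau-s\log(2e/c'). \tag{A.2}$$

The prior $\mathsf P$ selects one coordinate uniformly from each block, and gives it a value uniform on $\sqrt{r/s}\,[1,1+\eta]$. All choices are independent. The bounds on $\beta^T\Sigma\beta$ follow.

In this proof $\mathbf X$, $V$ and $\varepsilon$ refer to the first $m=n-1$ observations. We may take $\beta$ to be the true vector and $\beta'$ a posterior draw, since this pair has the required law. Let $S$ be the support of $\beta$. If the two supports share fewer than $\sqrt\eta\,s$ coordinates, then

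$$|\beta^T\Sigma\beta'|\le(1+\eta)^2(\sqrt\eta+\eta)r\le2\sqrt\eta\,r.$$

Let $\mathcal B$ be the set of vectors that share at least $\sqrt\eta\,s$ coordinates with $S$. It remains to bound $\mathbb P(\beta'\in\mathcal B)$.

Let $\mathsf n_v$ be the $N(0,vI_m)$ density, and put $v_0=1+r$ and $\mathcal L(b)=\mathsf n_1(V-\mathbf Xb)/\mathsf n_{v_0}(V)$. The posterior is proportional to $\mathcal L\,d\mathsf P$. Its normalizer is the likelihood ratio of $(\mathbf X,V)$ against the law under which $V\sim\mathsf n_{v_0}$ independently of $\mathbf X$. Therefore

$$\mathbb P\Big(\int\mathcal L\,d\mathsf P\le e^{-\eta n}\Big)\le e^{-\eta n}. \tag{A.3}$$

Put $\sqrt\vartheta=1-\sqrt{(s+1)/m}-\eta$. For large $n$ we have $\sqrt\vartheta\ge\nu/4$ and $1-\vartheta\le3\eta+(s+1)/(\eta m)$. Let $\mathcal T$ be the event that $|V|^2\le(1+\eta)^4mv_0$ and

$$|\varepsilon+\mathbf X_Su|^2\ge m\vartheta\{1+(1-\eta)|u|^2\}\quad\text{for all }u\in\mathbb R^S.$$

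It is determined by $(\beta,\mathbf X_S,\varepsilon)$. A chi-square bound, and (R3) applied to $[\varepsilon,\mathbf X_S\Sigma_{SS}^{-1/2}]$, give $\mathbb P(\mathcal T^c)\le2e^{-c\eta^2n}$. We work on $\mathcal T$ and write $\mathbb E'$ for expectation given $(\beta,\mathbf X_S,\varepsilon)$. The symbol $\mathcal R$ denotes any term bounded by $C_1\eta n+C_2s$, with $C_1$ absolute and $C_2=C_2(\eta,\nu,\Lambda)$.

Let $b$ be in the support of $\mathsf P$, and let its support meet $S$ in $T$, with $|T|=j=xs$. Write $b=b_T+b'$ and $v=1+r(1-x)$. Conditionally, $\mathbf Xb'$ equals $\mathbf X_Sa$ plus an independent $N(0,wI_m)$ vector, where $a$ and $w$ depend only on $S$ and $b'$. The Gaussian regression formulas and the eigenvalue bounds give

$$|a|\le2\eta\sqrt{r(1-x)},\qquad(1-\eta)v\le1+w\le(1+\eta)^3v.$$

Thus $\mathbb E'\,\mathsf n_1(V-\mathbf Xb)=\mathsf n_{1+w}(\varepsilon+\mathbf X_Su)$, with $u=\beta_S-b_T-a$. Since $|u_{S\setminus T}|\ge(1-2\eta)\sqrt{r(1-x)}$, we obtain

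$$\log\mathbb E'\mathcal L(b)\le\frac m2\log\frac{v_0}v-\frac{m\vartheta}{4v}\,|\beta_T-a_T-b_T|^2+\mathcal R.$$

Given $T$ and $b'$, the vector $b_T$ has density at most $(\eta^2r/s)^{-j/2}$. Integrating the Gaussian factor over $b_T$ gives at most

$$\Big(\frac{4\pi vs}{m\vartheta\eta^2r}\Big)^{j/2}\le e^{\mathcal R}\Big(\frac v{v_0}\Big)^{j/2},$$

because $r\ge\eta$. Each $T$ has prior probability at most $J^{-j}$. Its contribution to $\mathbb E'\int\mathcal L\,d\mathsf P$ therefore has logarithm at most

$$-j\log J+\frac{m-j}2\log\frac{v_0}v+\mathcal R.$$

Now $v=x+(1-x)v_0$, so $v\ge v_0^{1-x}$ and $v\ge(1-x)v_0$. Since $m-j\le(n-s)+s(1-x)$,

$$(m-j)\log\frac{v_0}v\le(n-s)\,x\log v_0+s(1-x)\log\frac1{1-x}\le(n-s)\,x\log v_0+s.$$

Use (A.2) and sum over the at most $2^s$ sets $T$ with $x\ge\sqrt\eta$. This yields

$$\log\mathbb E'\int_{\mathcal B}\mathcal L\,d\mathsf P\le-\frac{\sqrt\eta\,\nu n}2\log\frac{\tau^2}{v_0}+C_1\eta n+C_2s\le-2\eta n,$$

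by (A.1) with $C_3=2(C_1+2)/\nu$ and $C_4\ge2C_2/(\nu\sqrt\eta)$. Together with (A.3), we get $\mathbb P(\beta'\in\mathcal B)\le2e^{-c\eta^2n}+2e^{-\eta n}$. This is at most $n^{-10}$ for $n\ge n_0$. □

The next lemma is a Fisher information version of the projection limit theorem of Diaconis and Freedman (1984).

**Lemma A.2.** *For the prior of Lemma A.1, $I\le Cn/(1+r)$. Along any sequence of such priors with $\eta\to0$ and $n\to\infty$, we have $I\le(1+o(1))\,n/(1+r)$.*

***Proof.*** Let $q$ be the conditional density of $V_n/\sqrt{v_0}$ given $X_1,\dots,X_n,V_1,\dots,V_{n-1}$. By exchangeability,

$$I=\frac n{v_0}\,\mathbb E\int\frac{q'^2}q.$$

The density $q$ is the mixture of $N(X_n^Tb/\sqrt{v_0},\,1/v_0)$ over the posterior of Lemma A.1, and $X_n$ is independent of that posterior. Hence, for $j=0,1,2$,

$$\mathbb E\,q^{(j)}(y)^2=\mathbb E\,\partial_1^j\partial_2^j\,G_{\beta,\beta'}(y,y). \tag{A.4}$$

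Here $G_{\beta,\beta'}$ is the centered bivariate normal density with variances $(1+\beta^T\Sigma\beta)/v_0$ and $(1+\beta'^T\Sigma\beta')/v_0$, and covariance $\beta^T\Sigma\beta'/v_0$. The eigenvalues of its covariance matrix lie in $[1/v_0,3]$. Outside an event of probability $n^{-10}$ they lie in $[1/2,3]$. Thus (A.4) is at most

$$C(1+v_0^3n^{-10})e^{-y^2/6}\le Ce^{-y^2/6}.$$

Put $Q(y)=q(y)\sqrt{1+y^2}$ and $H=\|Q\|+\|Q''\|$. It follows that $\mathbb EH^2\le C$.

We next use an integration by parts of the kind found in Lions and Villani (1995). Integrating the derivative of $Q'^3/Q$ gives $\int Q'^4/Q^2=3\int Q'^2Q''/Q$. There are no boundary terms, because $q$ is a Gaussian location mixture with compactly supported mixing law. Cauchy–Schwarz then gives $\|Q'^2/Q\|\le3\|Q''\|$. Since $q'^2/q\le2(Q'^2/Q+Q)/\sqrt{1+y^2}$, a second use of Cauchy–Schwarz gives

$$\int_{|y|>R}\frac{q'^2}q\le\frac{CH}{\sqrt{1+R}},\qquad R\ge0. \tag{A.5}$$

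Taking $R=0$ proves the first claim.

Now let $\eta\to0$, and let $\phi$ be the standard normal density. For $j=0,1$ we have $\mathbb Eq^{(j)}(y)\to\phi^{(j)}(y)$, and (A.4) gives $\mathbb Eq^{(j)}(y)^2\to\phi^{(j)}(y)^2$. By dominated convergence, $\|q-\phi\|+\|q'-\phi'\|\to0$ in probability. In particular $\|q-\phi\|_\infty\to0$ in probability. For fixed $R$, therefore,

$$\int_{-R}^R\frac{q'^2}q\ \longrightarrow\ \int_{-R}^R\frac{\phi'^2}\phi\le1\quad\text{in probability.}$$

The left side is at most $CH$, so it is uniformly integrable. Take expectations, use (A.5), and let $R\to\infty$. □

***Proof of Lemma 2.1.*** Put $1+r=\min(\tau^2,n)e^{-\Delta}$. If $r\ge\eta$ and $n\ge n_0$, use the prior of Lemma A.1. Otherwise use $\beta=0$, for which $I=n$. With $\eta$ fixed, Lemma A.2 gives the first claim.

If $s/n\to0$, let $\eta\to0$ so slowly that $n\ge n_0(\eta,\nu)$ and $\Delta\to0$. When $r\ge\eta$, Lemma A.2 gives the second claim. When $r<\eta$, we have $\tau^2=1+o(1)$, and $\beta=0$ gives it. □

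### A.1.2. Proof of Theorem 2.2

***Proof.*** We follow the van Trees route to Pinsker's bound (Belitser and Levit, 1995). Set $\mu_0=0$ and $g_0=0$, and draw $\beta_0$ from the prior of Lemma 2.1. For $f_0=\sum\theta_k\varphi_k$, the score of $\theta_k$ is

$$-\sum_i\varphi_k(Z_i)\,\partial_i\log\mathsf p(V\mid\mathbf X).$$

The variables $\varphi_k(Z_i)$ are independent, have mean zero and variance one, and are independent of $(\mathbf X,V)$. So the Fisher information for $\theta_k$ equals $I$.

Let $x\le1/I$, and take $v_k$ and $K$ from (R5) at noise level $x$. Fix $\eta\in(0,1)$ and draw $\theta_k\sim N(0,(1-\eta)v_k)$ independently. By convexity it suffices to consider estimators with values in $\mathcal F$. Applying (R6) to each coordinate, their Bayes risk is at least

$$(1-\eta)\sum_k\frac{xv_k}{x+v_k}=(1-\eta+o(1))\,P_{\alpha,L}\,x^{2\alpha/(2\alpha+1)}\qquad(x\to0).$$

Bernstein's inequality and $\max_kw_k^2v_k\le C/K$ give $\mathbb P(f_0\notin\mathcal F)\le e^{-c\eta^2K}$. Since $\mathbb E\|f_0\|^4\le C$, this event contributes at most $Ce^{-c\eta^2K/2}=o(K^{-2\alpha})$ to the Bayes risk. As $\eta$ is arbitrary,

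$$R_f\ge(1-o(1))\,P_{\alpha,L}\,x^{2\alpha/(2\alpha+1)},$$

where the $o(1)$ depends only on $x$ and $\mathcal F$. By Lemma 2.1 we may take $x=c\min(1,\tau^2/n)$, with $c$ small, for the first claim. For the second we may take $x=(1-o(1))\tau^2/n$. □

## A.2. Proofs for Section 2.2

### A.2.1. Proof of Lemma 2.3

***Proof.*** Choose $d$ with $2\pi^2/d^2=\eta/4$, put $c_\eta=\eta/(4d)$, and let $G$ be the right side of (2.1). Let $v$ be Lipschitz and supported in an interval of length $d$, with $\int v^2=1$. By Jensen's inequality,

$$\int v^2\log\frac{q+c_\eta}{v^2}\le\log(1+c_\eta d)\le\frac\eta4.$$

Combining this with (R1) gives

$$\int Gv^2\le2\int v'^2-\frac{3\eta}4\int v^2. \tag{A.6}$$

By homogeneity, (A.6) holds without the normalization.

Let $\chi(y)=\sqrt{2/d}\cos(\pi y/d)\mathbf 1\{|y|\le d/2\}$, so that $\int\chi^2=1$ and $\int\chi'^2=\pi^2/d^2$. For a compactly supported Lipschitz function $u$, apply (A.6) to $v=\chi(\cdot-a)u$ and integrate over $a\in\mathbb R$. This is the usual IMS localization. The cross term vanishes, and we get

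$$\int Gu^2\le2\int u'^2-\frac\eta2\int u^2.$$

Consequently a nonzero solution of $-2u''=Gu$ cannot have two zeros. Indeed, its restriction to the interval between them would satisfy $\int Gu^2=2\int u'^2$.

Let $u_m$ be the solution with $u_m(-m)=0$ and $u_m'(-m)=1$. It is positive on $(-m,\infty)$, and there $\psi_m=-2u_m'/u_m$ solves $\psi_m'=G+\psi_m^2/2$. We have $G\ge-T$ for some $T=T(\eta)>0$. If $\psi_m$ exceeded $\sqrt{2T}$ anywhere, it would blow up a finite distance to the right. Hence $\psi_m\le\sqrt{2T}$.

Solutions do not cross, and $\psi_m(y)\to-\infty$ as $y\downarrow-m$. So $\psi_m$ increases with $m$. Passing to the limit in the integral equation shows that $\psi=\lim\psi_m$ solves (2.1) on $\mathbb R$. A value below $-\sqrt{2T}$ would force blow-up to the left, so $|\psi|\le\sqrt{2T}$. Each $\psi_m(y)$ is continuous in $q$ under locally uniform convergence, which gives measurability. □

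### A.2.2. Properties of the scores

Put $\mu_i=\mu_0+X_i^T\beta_0$. The construction is used in two cases. In both, $y_i=V_i+e(Z_i,U_i)$ for a nonrandom function $e$ with $\|e\|_\infty\le B$.

* **Case (a), under A.2.** Here $y=Y$, $V_i=\mu_i+g_0(U_i)+\varepsilon_i$ and $O_i=Z_i$. The $\sigma$-field $\mathcal H_0$ is generated by all $(X_i,U_i,\varepsilon_i,D_i)$.
* **Case (b), under A.3.** Here $y_i=Y_i-\tilde f(Z_i)-\tilde g(U_i)$ for nonrandom $\tilde f\in\mathcal F$ and $\tilde g\in\mathcal G$. We put $V_i=\mu_i+\varepsilon_i$ and $O_i=(Z_i,U_i)$, and $\mathcal H_0$ is generated by all $(X_i,\varepsilon_i,D_i)$.

Let $\mathcal H_i$ be generated by $\mathcal H_0$ and $O_1,\dots,O_i$. The function $\psi_i$ is $\mathcal H_{i-1}$-measurable. Put $N=\{i:|D_i-V_i|\le\ell t-B\}$. Call a sequence $(c_i)$ *admissible* if $c_i$ is $\mathcal H_{i-1}$-measurable, $|c_i|\le Ct$, and $c_i=0$ for $i\notin N$.

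**Lemma A.3.** *The following statements hold with $C=C(\eta,A,B)$, which does not depend on $\ell$ or $t$.*

*(i) If $i\notin N$, then $\psi_i$ vanishes on a neighborhood of $[V_i-B,V_i+B]$. If $i\in N$, the density of $O_i$ given $\mathcal H_{i-1}$ is $\varrho(\cdot\mid X_i,U_i)$ in case (a) and $\varrho(\cdot,\cdot)$ in case (b).*

*(ii) We have $|\psi_i|+|\psi_i'|\le Ct$. There are admissible sequences $a_i$ and $d_i\ge0$ such that*

$$|\psi_i'(V_i+u)-a_i|\le C|u|\mathbf 1_N(i)+d_i\qquad(|u|\le B). \tag{A.7}$$

*(iii) Put $b_i=\psi_i(V_i)^2/t^2$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le3e^{-c_\ell n/t}$ on which $n^{-1}\sum\varepsilon_i^2\le1+\eta$, $\bar d\le C/\sqrt\ell$, and*

$$\begin{aligned}\bar a-\frac{\bar b}2\ \ge\ &1+\log\sqrt{2\pi}+\frac1n\sum_i\log\kappa(y_i-\mu_i)+\Big(1-\frac sn\Big)\log\frac t\tau\\&-2\eta-A\|e\|_\infty-\frac C{\sqrt\ell}-C_\ell\,\frac{s+\log n}n.\end{aligned} \tag{A.8}$$

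*The positive constants $c_\ell$ and $C_\ell$ may depend on $\ell,\eta,A,B$ and $K_\varepsilon$.*

***Proof.*** (i) If $i\notin N$, then $[V_i-B,V_i+B]$ is disjoint from $I_i$. The conditional density of $D_i$ given the $i$-th observation is

$$(2\ell t)^{-1}\mathbf 1\{|D_i-V_i-e(Z_i,U_i)|\le\ell t\}.$$

For $i\in N$ it does not depend on $O_i$. Bayes' formula, Assumption A.1 and independence across $i$ give the claim.

(ii) The density $q_i$ is a mixture of translates of $\kappa$. So $\log q_i$ is $A$-Lipschitz, which implies $q_i\le A/2$. By Lemma 2.3, $|\Psi_i|\le Ct$ and

$$\Psi_i'-\frac{\Psi_i^2}{2t^2}=1-\eta+\log\{\sqrt{2\pi}\,(tq_i+c_\eta)\}. \tag{A.9}$$

Hence $|\Psi_i'|\le Ct$. The right side of (A.9) is $A$-Lipschitz and $|\Psi_i\Psi_i'|/t^2\le C$, so $\Psi_i'$ is $C$-Lipschitz. Also $|l_i|\le Ct$ and $|l_i'|\le C/\sqrt\ell$.

Let $\mathcal E=\{i:|D_i-V_i|\ge\ell t-3B\}$. For $i\notin\mathcal E$, the interval $[V_i-B,V_i+B]$ lies in the interior of $I_i$. Thus (A.7) holds with

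$$a_i=\Psi_i'(V_i)\mathbf 1\{i\notin\mathcal E\},\qquad d_i=C\big(\ell^{-1/2}+t\,\mathbf 1_{\mathcal E}(i)\big)\mathbf 1_N(i).$$

(iii) If $i\in\mathcal E$, then $|\xi_i|\ge1-4B/(\ell t)$. If $\psi_i(V_i)\ne\Psi_i(V_i)$, then $|\xi_i|\ge1-2/\sqrt\ell$. Let $\Omega$ be the event that these two conditions on $\xi_i$ hold for at most $8Bn/(\ell t)$ and $4n/\sqrt\ell$ indices respectively, and that $n^{-1}\sum\varepsilon_i^2\le1+\eta$. The Chernoff and Bernstein inequalities give its probability. On $\Omega$ we have $\bar d\le C/\sqrt\ell$. By (A.9) and $|y_i-V_i|\le\|e\|_\infty$, we also have

$$\bar a-\frac{\bar b}2\ge1-\eta+\log(\sqrt{2\pi}\,t)+\frac1n\sum_i\log q_i(y_i)-A\|e\|_\infty-\frac C{\sqrt\ell}. \tag{A.10}$$

The forecasts telescope:

$$\prod_iq_i(y_i)=\int\prod_i\kappa(y_i-m_i)\,d\Pi(m).$$

The vector $\mu=(\mu_1,\dots,\mu_n)$ lies in some $E_S$ with $|S|=s$, and on $\Omega$ we have $|D-\mu|\le(\ell t+B+2)\sqrt n$. So the ball in $E_S$ of radius $\eta\sqrt n/A$ about $\mu$ lies inside the ball of Step 1. Since $\binom ps=\tau^{n-s}$, its $\Pi$-mass is at least

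$$n^{-1}\tau^{-(n-s)}\Big(\frac\eta{2A\ell t}\Big)^{s+1}.$$

On this ball $\sum|m_i-\mu_i|\le\eta n/A$, so $\sum\log\kappa(y_i-m_i)\ge\sum\log\kappa(y_i-\mu_i)-\eta n$. Substituting into (A.10) proves (A.8). □

We shall also use a weighted norm. For an integer $K\ge1$, let $\omega_k=\min\{1,(K/k)^{2\alpha}\}$, so that $\sum\omega_k\le CK$. For $h=\sum h_k\varphi_k\in\mathcal F-\mathcal F$ we have $\sum k^{2\alpha}h_k^2\le C$, and hence

$$|h|_*:=\Big(\sum_kh_k^2/\omega_k\Big)^{1/2}\le C(\|h\|+K^{-\alpha}). \tag{A.11}$$

### A.2.3. Proof of Theorem 2.4

***Proof.*** The loss is bounded, so we may assume that $n$ is large and $\tau^2\le n$. We use case (a), with $K=\lceil(n/\tau^2)^{1/(2\alpha+1)}\rceil$.

*Step 1: the selected scale.* For each $t$, define the admissible sequence $c_i=a_i-d_i-CB\mathbf 1_N(i)$, with $C$ from (A.7). On $\Omega$, the three quantities $\bar a$, $\bar c$ and $n^{-1}\sum\psi_i'(Y_i)$ differ from one another by at most a constant $C'=C'(B)$. Take $C_*=C'+2$.

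For $t\ge\tau$, (A.8) gives $\bar a\ge\nu\log(t/\tau)-C$. Let $t^*$ be the smallest power of two with $t^*\ge C_0\tau$, where $C_0$ is a large constant. Let $\Omega^*$ be the intersection of the events $\Omega$ over all dyadic $t\le t^*$. Then $\mathbb P((\Omega^*)^c)\le Ce^{-c\sqrt n}$. On $\Omega^*$ the scale $t^*$ qualifies. So the selected scale is at most $t^*$, and it satisfies $\bar c\ge2$.

*Step 2: fluctuations.* For a fixed $t$, put

$$A_k=\frac1n\sum_i\psi_i(V_i)\frac{\varphi_k(Z_i)}{\varrho_i},\qquad A_{kl}=\frac1n\sum_ic_i\Big\{\frac{\varphi_k(Z_i)\varphi_l(Z_i)}{\varrho_i}-\mathbf 1\{k=l\}\Big\}.$$

By Lemma A.3(i), these are sums of martingale differences. Since $\mathbb E\varrho_i^{-2}\le\Lambda$, their second moments are at most $Ct^2/n$. Hence

$$\Xi_t^2:=\sum_k\omega_kA_k^2+\sum_{k,l}\omega_k\,l^{-2\alpha}A_{kl}^2\qquad\text{satisfies}\qquad\mathbb E\,\Xi_t^2\le\frac{Ct^2K}n.$$

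By Cauchy–Schwarz, every $h\in\mathcal F-\mathcal F$ satisfies

$$\Big|\sum_kh_kA_k\Big|+\Big|\sum_{k,l}h_kh_lA_{kl}\Big|\le C|h|_*\,\Xi_t.$$

*Step 3: the basic inequality.* Put $h=f_0-\hat f$, so that $Y_i-\hat f(Z_i)=V_i+h(Z_i)$. By (A.7),

$$\int_{V_i}^{V_i+h(Z_i)}\psi_i\ \ge\ \psi_i(V_i)h(Z_i)+\tfrac12c_ih(Z_i)^2.$$

Compare the criterion (2.2) at $\hat f$ and at $f_0$. On $\Omega^*$, at the selected scale,

$$0\ge\sum_kh_kA_k+\frac{\bar c}2\|h\|^2+\frac12\sum_{k,l}h_kh_lA_{kl}\ge\|h\|^2-C(\|h\|+K^{-\alpha})\,\Xi_t.$$

Therefore $\|h\|\le C(K^{-\alpha}+\sum_{t\le t^*}\Xi_t)$, where the sum runs over powers of two. The $L^2(\mathbb P)$ norm of the right side is at most $C(K^{-\alpha}+t^*\sqrt{K/n})\le Cr_n$. The event $(\Omega^*)^c$ is negligible because $r_n^2\ge1/n$.

Under A.3 we have $\varrho_i\ge1/\Lambda$. Then $\Xi_t$ is the norm of a Hilbert space martingale with increments bounded by $Ct\sqrt K/n$. So (R4) gives the same bound in every $L^m(\mathbb P)$. □

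### A.2.4. Proof of Theorem 2.5

***Proof.*** Fix $\eta\le1/100$ and put $\epsilon=\delta+\ell^{-1/2}$, which will be chosen small in terms of $\eta$. In this proof $C$ may depend on $\eta$, but not on $\delta$ or $\ell$. Take $K$ from (R5) at noise level $\tau^2/n$. Then $K\to\infty$ and $r_n^2\asymp K^{-2\alpha}\asymp K\tau^2/n$. Write $f_0=\sum\theta_k\varphi_k$ and $h=f_0-\hat f$.

*Step 1: reduction to fixed net points.* Since $\mathcal F-\mathcal F$ is compact in the supremum norm, there is $\delta'>0$ such that $\|h\|\le\delta'$ implies $\|h\|_\infty\le\delta$. The same holds for $\mathcal G$. By the moment bounds of Theorem 2.4, both $\|h\|_\infty\le\delta$ and $\|\hat g-g_0\|_\infty\le\delta$ hold outside an event whose probability is smaller than any power of $\tau^2/n$.

When they hold, $(\tilde f,\tilde g)$ belongs to the nonrandom set $\mathcal P$ of net pairs whose entries are within $2\delta$ of $f_0$ and $g_0$. The size of $\mathcal P$ is bounded in terms of $\delta$. Let $\Omega^*$ be the event that the two supremum bounds hold, and that the event $\Omega$ of case (b) holds for every pair in $\mathcal P$. Then $\mathbb P((\Omega^*)^c)=o(r_n^2)$. The loss is bounded, so it suffices to bound it on $\Omega^*$.

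In Steps 2 to 4 we fix a pair in $\mathcal P$. Inequalities between random variables hold on $\Omega^*$, and moments are unconditional.

*Step 2: the variance ratio.* We have $\|e\|_\infty\le4\delta$ and $t=\tau$. The choice of $\kappa$ gives

$$\frac1n\sum_i\log\kappa(y_i-\mu_i)\ge-\frac{1+\eta}2-\log\sqrt{2\pi}-\eta-4A\delta.$$

For small $\epsilon$ and large $n$, (A.8) therefore yields

$$\bar a\ge\frac{\bar b+1-8\eta}2\ge\sqrt{(1-8\eta)\,\bar b}.$$

Put $d_i'=d_i+3C\delta\mathbf 1_N(i)$, with $C$ from (A.7). Since $|R_i-V_i|\le3\delta$, we have $|\hat a-\bar a|\le\bar d'\le C\epsilon\le\eta$. Hence

$$\hat a\ge1/3,\qquad\bar b/\hat a^2\le1+20\eta. \tag{A.12}$$

*Step 3: linearization.* Direct integration gives

$$\mathbb E(\zeta_k\mid U)=0,\qquad\mathbb E(\zeta_k\mid Z)=\varphi_k(Z).$$

Bessel's inequality gives $\sum_km_k(u)^2\le\Lambda$. It follows that $|\zeta_k|\le C$. Moreover, with $\zeta_v=\sum v_k\zeta_k$ for $v\in\mathbb R^K$,

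$$\mathbb E\zeta_v^2\le C|v|^2,\qquad\sum_k\lambda_k^2\,\mathbb E\zeta_k^2=(1+o(1))\sum_k\lambda_k^2. \tag{A.13}$$

Put $V_i'=V_i+(g_0-\tilde g)(U_i)$, so that $R_i=V_i'+h(Z_i)$. By (A.7),

$$\psi_i(R_i)=\psi_i(V_i')+(a_i+\Delta_i)h(Z_i),\qquad|\Delta_i|\le d_i'.$$

Substituting into (2.3) gives, for $k\le K$,

$$\tilde\theta_k-\theta_k=\{M_k+(\bar a-\hat a)h_k+Q_k+T_k\}/\hat a, \tag{A.14}$$

where

$$M_k=\frac1n\sum_i\zeta_k(O_i)\psi_i(V_i'),\quad Q_k=\frac1n\sum_ia_i\{\zeta_k(O_i)h(Z_i)-h_k\},\quad T_k=\frac1n\sum_i\Delta_i\zeta_k(O_i)h(Z_i).$$

Consider the quantity

$$\Big(\sum_{k,l}\omega_k\omega_l\Big[\frac1n\sum_ic_i\{F_{kl}(O_i)-\mathbb EF_{kl}\}\Big]^2\Big)^{1/2}$$

for the three choices $(c_i,F_{kl})=(a_i,\zeta_k\varphi_l)$, $(d_i',\zeta_k\zeta_l)$ and $(d_i',\varphi_k\varphi_l)$. Let $\Gamma$ be the sum of the three. Each is the norm of a martingale with increments bounded by $C\tau K/n$. By (R4), every $L^m(\mathbb P)$ norm of $\Gamma$ is $O(\tau K/\sqrt n)=O(K^{1/2-\alpha})=o(1)$.

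For a unit vector $v\in\mathbb R^K$, Cauchy–Schwarz gives $|v^TQ|\le\Gamma|h|_*$ and

$$(v^TT)^2\le\Big(\frac1n\sum_id_i'\zeta_v(O_i)^2\Big)\Big(\frac1n\sum_id_i'h(Z_i)^2\Big)\le C(\bar d'+\Gamma)^2|h|_*^2.$$

These bounds are pathwise, so the dependence of $h$ on the data is harmless. Thus the last three terms in (A.14) together have Euclidean norm at most $C(\epsilon+\Gamma)|h|_*$. Projection onto $\mathcal F$ does not increase the loss, so

$$\|f^*-f_0\|\le\sqrt H+C(\epsilon+\Gamma)|h|_*,\qquad H=\sum_k\Big\{\frac{\lambda_kM_k}{\hat a}-(1-\lambda_k)\theta_k\Big\}^2. \tag{A.15}$$

*Step 4: the main term.* The vectors $x_i=n^{-1}\psi_i(V_i')\,(\lambda_k\zeta_k(O_i))_{k\le K}$ are martingale differences, by Lemma A.3(i) and $\mathbb E(\zeta_k\mid U)=0$. By (A.13), their conditional covariance matrices have operator norm at most $C\tau^2/n^2$. Consequently both

$$\sum_{j<i}x_j^Tx_i\qquad\text{and}\qquad\sum_k\lambda_k(1-\lambda_k)\theta_kM_k$$

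have second moment at most $C(\tau^2/n)\,r_n^2=o(r_n^4)$.

Next, $\psi_i(V_i')^2\le\tau^2(b_i+C\delta)\mathbf 1_N(i)$ by Lemma A.3(i) and (ii). With $F=\sum_k\lambda_k^2\zeta_k^2\le CK$, this gives

$$\sum_i|x_i|^2\le\frac{\tau^2}n(\bar b+C\delta)\,\mathbb EF+\frac{\tau^2}{n^2}\sum_{i\in N}(b_i+C\delta)\{F(O_i)-\mathbb EF\}.$$

The last term is a martingale sum with $L^2(\mathbb P)$ norm $O(K\tau^2n^{-3/2})=o(r_n^2)$. Expand the square in $H$ and use (A.12), (A.13) and (R5). We obtain

$$H\le(1+20\eta+C\epsilon+o(1))\,P_{\alpha,L}\,r_n^2+W,\qquad W\ge0,\quad\mathbb EW=o(r_n^2). \tag{A.16}$$

*Step 5: conclusion.* Replace $\Gamma$ and $W$ by their sums over $\mathcal P$. This preserves their orders, and (A.15) and (A.16) then hold for the selected pair. By Theorem 2.4 and (A.11), $\mathbb E|h|_*^4\le Cr_n^4$. The inequalities of Minkowski and Cauchy–Schwarz now give

$$\big(\mathbb E\|f^*-f_0\|^2\big)^{1/2}\le\Big\{\sqrt{(1+20\eta+C\epsilon)P_{\alpha,L}}+C\epsilon+o(1)\Big\}r_n.$$

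Choose $\eta$ small, and then $\epsilon$ small. The last assertion of the theorem follows from Theorem 2.2. □

## A.3. Results from the literature

**(R1) Logarithmic Sobolev inequality** (Stam, 1959; Gross, 1975). If $v$ is Lipschitz and compactly supported on $\mathbb R$, with $\int v^2=1$, then $\int v^2\log v^2\le2\int v'^2-1-\log\sqrt{2\pi}$.

**(R2) Paving** (Marcus et al., 2015). For each $\epsilon>0$ there is an integer $J_\epsilon$ with the following property. The indices of any symmetric matrix $T$ with zero diagonal can be split into at most $J_\epsilon$ sets whose principal submatrices have operator norm at most $\epsilon\|T\|_{\rm op}$. We apply this to $T=\Sigma-I_p$ with $\epsilon=\eta/\Lambda$.

**(R3) Gaussian matrices** (Davidson and Szarek, 2001). An $m\times k$ standard Gaussian matrix with $k\le m$ has smallest singular value at least $\sqrt m-\sqrt k-u$, with probability at least $1-e^{-u^2/2}$.

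**(R4) Hilbert space martingales** (Pinelis, 1994). If $x_1,\dots,x_n$ are martingale differences in a Hilbert space with $|x_i|\le b$, then $\mathbb E|\sum x_i|^m\le C_m(b\sqrt n)^m$.

**(R5) Pinsker's weights** (Pinsker, 1980; Tsybakov, 2009, Chapter 3). For a noise level $x>0$, let $\varpi$ solve $(x/\varpi)\sum_kw_k(1-\varpi w_k)_+=L^2$. Put

$$\lambda_k=(1-\varpi w_k)_+,\qquad v_k=\frac{x\lambda_k}{1-\lambda_k},\qquad K=\max\{k:\lambda_k>0\}.$$

Then $\sum w_k^2v_k=L^2$. As $x\to0$, we have $K\asymp\sum\lambda_k^2\asymp x^{-1/(2\alpha+1)}$, $\max_kw_k^2v_k\le C/K$, and

$$\sup_{\mathcal F}\sum_k\{x\lambda_k^2+(1-\lambda_k)^2\theta_k^2\}=\sum_k\frac{xv_k}{x+v_k}=(1+o(1))\,P_{\alpha,L}\,x^{2\alpha/(2\alpha+1)}.$$

**(R6) The van Trees inequality** (Gill and Levit, 1995). Consider a smooth one-parameter family with constant Fisher information $I$. Under the prior $N(0,v)$, every bounded estimator has Bayes quadratic risk at least $(I+1/v)^{-1}$.
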